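# A Sharp Comparison of Expected Utility in the Cross Moment and Multinomial Probit Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Multinomial Probit (MNP) model and the Cross Moment (CMM) model both start from the mean and covariance of the utilities of $n$ alternatives. MNP takes the utilities to be normal, while CMM takes the distribution with the largest expected agent utility. We ask how far apart the two expected utilities can be. For nonnegative means and any covariance matrix, we prove that their ratio is at most $C_n=(n-1)/(\sqrt n\,w_n)$, where $w_n$ is the expected maximum of $n$ independent standard normal variables. Equality holds exactly when the means are zero and all utility differences have the same variance. The proof uses the representative agent formulation of Ahipasaoglu, Li and Natarajan. We construct a choice rule from the inverse Mills ratio that reproduces, up to a scalar, the cross moments of that formulation under normal noise. The rule also bounds the MNP perturbation function by the explicit CMM function, within a factor that depends only on the smallest choice probability. For nonnegative means and covariance matrices of rank at most $d$, the largest ratio over all $n$ is asymptotic to $\sqrt{d/(2\ln d)}$. For zero means, the smallest ratio is $1+(1+o(1))\ln\ln n/(8\ln n)$.

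## 1 Introduction

Suppose that an agent picks the best of the alternatives $[n]=\{1,\dots,n\}$, where $n\ge 2$, and that the modeler knows the first two moments of the utilities. The modeler may assume normality, or may optimize over all distributions with these moments. This paper determines how much that decision can change the expected utility of the agent.

*Notation: Random quantities carry a tilde. We write $e$ for the vector of ones, $e_i$ for the $i$th unit vector and $\Delta_{n-1}=\{x\ge 0: e^Tx=1\}$ for the unit simplex. The standard normal density and distribution function are $\phi$ and $\Phi$. For a matrix $A$, the pseudoinverse is $A^\dagger$, the Frobenius norm is $\|A\|_F$ and the sum of the singular values is $\|A\|_*$.*

### 1.1 Two Models with the Same Moments

Alternative $i$ has utility $\mu_i+\tilde\epsilon_i$, where $\tilde\epsilon$ has mean zero and covariance matrix $\Sigma\succeq 0$. We abbreviate this condition as $\tilde\epsilon\sim(0,\Sigma)$. The expected agent utilities in the MNP model and in the CMM model of Mishra, Natarajan, Tao and Teo [11] are

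$$Z_{\rm mnp}(\mu,\Sigma)=\mathbb E_{\tilde\epsilon\sim{\rm Normal}(0,\Sigma)}\Big(\max_{i\in[n]}(\mu_i+\tilde\epsilon_i)\Big),\qquad Z_{\rm cmm}(\mu,\Sigma)=\sup_{\tilde\epsilon\sim(0,\Sigma)}\mathbb E\Big(\max_{i\in[n]}(\mu_i+\tilde\epsilon_i)\Big).$$

Ahipasaoglu, Li and Natarajan [1] reduced the CMM model to a concave maximization over the simplex, which they solve for up to a thousand alternatives. They note that $Z_{\rm cmm}\ge Z_{\rm mnp}$ and compare the choice probabilities of the two models numerically. They also observe that the perturbation function of the representative agent is explicit for CMM, whereas no such formula is known for MNP. It is natural to ask for inequalities in the other direction, since these turn the tractable model into a two-sided estimate of the probit model.

Adding a constant to every mean adds that constant to both values, so a ratio requires a normalization. We take $\mu\ge0$. For general means, this amounts to measuring utility from $\min_i\mu_i$.

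For real $\nu\ge2$, define

$$w_\nu=\nu\int_{-\infty}^\infty z\,\phi(z)\Phi(z)^{\nu-1}dz,\qquad C_\nu=\frac{\nu-1}{\sqrt\nu\,w_\nu}.\tag{1}$$

For an integer $\nu$, the number $w_\nu$ is the expected maximum of $\nu$ independent standard normal variables. Since $w_\nu\sim\sqrt{2\ln\nu}$, we have $C_\nu\sim\sqrt{\nu/(2\ln\nu)}$. Table 1 lists some values.

| $n$ | 2 | 3 | 5 | 10 | 100 | 1000 |
|---|---|---|---|---|---|---|
| $w_n$ | 0.564 | 0.846 | 1.163 | 1.539 | 2.508 | 3.241 |
| $C_n$ | 1.25 | 1.36 | 1.54 | 1.85 | 3.95 | 9.75 |

Table 1: The constants in (1), rounded.

### 1.2 Bounds on Expected Maxima

Moment bounds on expected maxima of dependent variables have a long history (see Arnold and Groeneveld [3] and Bertsimas, Natarajan and Teo [4]). Recently, Viakhirev, Borodin and Mkrtchian [15] obtained sharp constants for several dependence classes, including uncorrelated noise, and tabulated worst-case constants against the value for independent standard normal variables. Their normal benchmark is fixed. In our question it has the same covariance matrix as the competing distribution, so we need a lower bound on a Gaussian maximum that follows an arbitrary $\Sigma$.

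Sharp lower bounds on Gaussian maxima come mainly from convex geometry, where $Z_{\rm mnp}(0,\Sigma)$ is a multiple of the mean width of a polytope. Schmuckenschläger [14] showed that the regular simplex has the least mean width among convex bodies whose minimum volume enclosing ellipsoid is the unit ball (see also Böröczky, Fodor and Hug [5]). This theorem requires the body to be in a special position. Ambrus [2] showed that, for independent centered normal variables with a given total variance, equal variances minimize the expected largest absolute value. That result is a symmetric, diagonal counterpart of ours. The theorem of Mulgund [12] also singles out the regular simplex, but it gives an upper bound on Gaussian maxima.

The growth rate $\sqrt{n/\ln n}$ of the largest ratio can be reached by the classical selection method of Dvoretzky and Rogers [7], as we show in Section 4.3. Our main contribution is the exact constant for every $n$, together with all cases of equality. To our knowledge, neither has been determined before.

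The paper is organized as follows.

(a) In Section 2, we recall the representative agent formulations and reduce the comparison to the construction of a choice rule.

(b) In Section 3, we construct the rule. It depends on a vector of choice probabilities but not on $\Sigma$.

(c) In Section 4, we prove that $Z_{\rm cmm}\le C_nZ_{\rm mnp}$ for $\mu\ge0$ and characterize equality. We then compare the perturbation functions at strictly positive probability vectors. We also show that, asymptotically, the rank of $\Sigma$ can replace $n$.

(d) In Section 5, we take $\mu=0$ and find the asymptotics of the smallest ratio.

## 2 The Representative Agent Formulations

### 2.1 Perturbation Functions

For $x\in\Delta_{n-1}$, let $S(x)={\rm Diag}(x)-xx^T$ and

$$Q(x)=\big(\Sigma^{1/2}S(x)\Sigma^{1/2}\big)^{1/2},\qquad W_{\rm cmm}(x)={\rm trace}\,Q(x).$$

In the notation of [1], $W_{\rm cmm}=-V$. We use the following results from that paper.

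**Theorem 1** ([1], Theorems 1, 3, 4 and 6 and equation (25)). *Let $\Sigma\succ0$.*

*(a) The function $W_{\rm cmm}$ is concave, and*

$$Z_{\rm cmm}(\mu,\Sigma)=\max\{\mu^Tx+W_{\rm cmm}(x): x\in\Delta_{n-1}\}.\tag{2}$$

*(b) The maximizer $x$ has positive entries. With $a_i=\Sigma^{1/2}(e_i-x)$, the number $\mu_i+\frac12a_i^TQ(x)^\dagger a_i$ does not depend on $i$.*

Part (a) extends to $\Sigma\succeq0$ by continuity. Indeed, after adding independent noise on the kernel of $\Sigma$, any $\tilde\epsilon\sim(0,\Sigma)$ can be written as $\Sigma^{1/2}\tilde\zeta$ with $\tilde\zeta\sim(0,I)$. Replacing $\Sigma$ by $\Sigma'$ therefore changes each of $Z_{\rm cmm}$ and $Z_{\rm mnp}$ by at most $\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F$.

The corresponding function for MNP is defined by conjugacy (see [8, 9]):

$$W_{\rm mnp}(p)=\inf_{\mu\in\mathbb R^n}\{Z_{\rm mnp}(\mu,\Sigma)-\mu^Tp\},\qquad p\in\Delta_{n-1}.\tag{3}$$

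Since $W_{\rm cmm}$ is concave and continuous, the same formula recovers it from $Z_{\rm cmm}$. Hence $W_{\rm mnp}\le W_{\rm cmm}$.

### 2.2 Lower Bounds from Choice Rules

Let $\tilde\xi$ be a standard normal vector in $\mathbb R^n$. A *choice rule* is a random index $\tilde\imath\in[n]$ defined jointly with $\tilde\xi$. The next lemma is the elementary half of the optimal transport description of (3) (see Chiong, Galichon and Shum [6]), combined with a rotation of the noise.

**Lemma 1.** *Let $\tilde\imath$ be a choice rule with distribution $p$, and let $Y=\mathbb E(\tilde\xi e_{\tilde\imath}^T)$. Then $W_{\rm mnp}(p)\ge\|Y\Sigma^{1/2}\|_*$.*

**Proof:** For any orthogonal matrix $U$, the vector $\tilde\epsilon=\Sigma^{1/2}U\tilde\xi$ is ${\rm Normal}(0,\Sigma)$. Thus, for every $\mu$,

$$Z_{\rm mnp}(\mu,\Sigma)\ge\mathbb E(\mu_{\tilde\imath}+\tilde\epsilon_{\tilde\imath})=\mu^Tp+{\rm trace}(UY\Sigma^{1/2}).$$

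The maximum of the last term over $U$ is $\|Y\Sigma^{1/2}\|_*$. ■

## 3 A Choice Rule Based on the Inverse Mills Ratio

In this section, we build a rule whose matrix $Y$, after an orthogonal projection, is a multiple of a factor of $S(x)$. We then bound the multiple from below.

### 3.1 The Inverse Mills Ratio

Let $r(z)=\phi(z)/\Phi(z)$. This function decreases from $+\infty$ to $0$ and satisfies $r'(z)=-r(z)(z+r(z))$. We need the inequalities of Sampford [13]:

$$-1<r'(z)<0,\qquad r''(z)>0,\qquad\forall z\in\mathbb R.\tag{4}$$

Since $\mathbb E(\tilde\xi_1\mid\tilde\xi_1<z)=-r(z)$, we have

$$\mathbb E\big(\tilde\xi_1\,\big|\,r(\tilde\xi_1)>t\big)=-t,\qquad\forall t\ge0.\tag{5}$$

Define $L(t)=-\ln P(r(\tilde\xi_1)>t)$ for $t\ge0$. It is continuous and increasing, with $L(0)=0$.

**Lemma 2.** *The function $L$ is convex, and $y\mapsto L(\sqrt y)$ is strictly concave.*

**Proof:** For $t>0$ and $z=r^{-1}(t)$, we have $L(t)=-\ln\Phi(z)$. Hence

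$$L'(t)=\frac{t}{|r'(z)|}=\frac1{z+r(z)}.$$

As $t$ increases, $z$ decreases. By (4), $z+r(z)$ then decreases and $|r'(z)|$ strictly increases. So $L'(t)$ is increasing and $L'(t)/t$ is strictly decreasing. The derivative of $L(\sqrt y)$ is $L'(t)/(2t)$ at $t=\sqrt y$. ■

For $x\in\Delta_{n-1}$ and $\nu\ge2$, define the survival functions

$$G_x(t)=\exp\Big(-\sum_{i\in[n]}L(t\sqrt{x_i})\Big),\qquad H_\nu(t)=\exp\big(-\nu L(t/\sqrt\nu)\big).$$

Let $\tilde h_\nu$ be a random variable with survival function $H_\nu$. For $y\ge0$, let

$$\kappa_\nu(y)=\mathbb E\,L(\tilde h_\nu\sqrt y)=\int_0^\infty\sqrt y\,L'(t\sqrt y)H_\nu(t)\,dt.$$

**Lemma 3.**

*(a) $\int_0^\infty H_\nu(t)\,dt=1/C_\nu$.*

*(b) If $\nu\ge n$ and $t>0$, then $G_x(t)\ge H_n(t)\ge H_\nu(t)$. The first inequality is strict unless $x=e/n$.*

*(c) The function $\kappa_\nu$ is concave. It satisfies $y\le\kappa_\nu(y)\le\sqrt{y/\nu}$ for $y\le1/\nu$, and $\kappa_\nu(y)\le y$ for $y\ge1/\nu$.*

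**Proof:**

(a) We may take $\tilde h_\nu=\sqrt\nu\,r(\tilde m)$, where $\tilde m$ has distribution function $\Phi^\nu$. Therefore $\mathbb E\tilde h_\nu=\nu^{3/2}\int\phi^2\Phi^{\nu-2}$. Integration by parts in (1) gives $w_\nu=\nu(\nu-1)\int\phi^2\Phi^{\nu-2}$, and the claim follows.

(b) The function $\ell(y)=L(t\sqrt y)$ is strictly concave with $\ell(0)=0$. Hence $\sum_i\ell(x_i)\le n\ell(1/n)\le\nu\ell(1/\nu)$, with equality in the first step only for $x=e/n$.

(c) The variable $\nu L(\tilde h_\nu/\sqrt\nu)=-\ln H_\nu(\tilde h_\nu)$ is standard exponential, so $\kappa_\nu(1/\nu)=1/\nu$. Also $\kappa_\nu(0)=0$. By Lemma 2, $\kappa_\nu$ is concave, $\kappa_\nu(y)/y$ is nonincreasing and $\kappa_\nu(y)/\sqrt y$ is nondecreasing. Comparing with $y=1/\nu$ gives the three bounds. ■

### 3.2 The Rule and Its Cross Moments

Fix $x\in\Delta_{n-1}$ and a deadline $\tau\in(0,\infty]$. Let $s$ be the unit vector with entries $s_i=\sqrt{x_i}$. Give alternative $i$ the arrival time

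$$\tilde t_i=r(\tilde\xi_i)/s_i,$$

with $\tilde t_i=\infty$ if $s_i=0$. The rule selects the first alternative to arrive, provided that it arrives before $\tau$. Otherwise it selects an alternative by a lottery that is independent of $\tilde\xi$.

Let $E_i$ be the event that $i$ arrives first and before $\tau$, and let $E_0$ be the event that all arrivals occur after $\tau$. Up to a null set, these events form a partition. The arrival times are independent with $P(\tilde t_i>t)=\exp(-L(s_it))$, so

$$P(E_i)=\int_0^\tau s_iL'(s_it)\,G_x(t)\,dt,\qquad\forall i\in[n].\tag{6}$$

**Lemma 4.** *For any deadline and any lottery, the distribution $p$ of the selected alternative satisfies*

$$W_{\rm mnp}(p)\ge\Big(\int_0^\tau G_x(t)\,dt\Big)W_{\rm cmm}(x),\qquad\forall\,\Sigma\succeq0.$$

**Proof:** Let $\tilde\rho=\min\{\tau,\tilde t_1,\dots,\tilde t_n\}$ and $m=\mathbb E\tilde\rho=\int_0^\tau G_x(t)\,dt$. This number is finite because $r$ is Lipschitz. Define

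$$\tilde\eta=\tilde\xi+\tilde\rho\,s.$$

Fix $j\in[n]$ and $i\in\{0,1,\dots,n\}$ with $i\ne j$. Condition on all coordinates of $\tilde\xi$ other than $\tilde\xi_j$. Then $E_i$ is either empty or of the form $\{r(\tilde\xi_j)>s_j\rho\}$. Here $\rho$ is the value of $\tilde\rho$ on $E_i$, namely $\tilde t_i$ if $i\ge1$ and $\tau$ if $i=0$, and it is fixed by the conditioning. By (5), the conditional mean of $\tilde\xi_j$ on this event is $-s_j\rho$. Therefore

$$\mathbb E(\tilde\eta_j\mathbf 1_{E_i})=0,\qquad\forall i\ne j.$$

Since $\mathbb E\tilde\eta_j=ms_j$, it follows that $\mathbb E(\tilde\eta_j\mathbf 1_{E_j})=ms_j$. The lottery is independent of $\tilde\xi$ and $\mathbb E(\tilde\eta\mathbf 1_{E_0})=0$, so the selected alternative $\tilde\imath$ satisfies

$$\mathbb E(\tilde\eta\,e_{\tilde\imath}^T)=m\,{\rm Diag}(s).$$

Let $\Pi_s=I-ss^T$ and $B=\Pi_s{\rm Diag}(s)$. Then

$$B^TB={\rm Diag}(x)-xx^T=S(x),$$

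so $\|B\Sigma^{1/2}\|_*=W_{\rm cmm}(x)$. Moreover $\Pi_s\tilde\eta=\Pi_s\tilde\xi$, so the matrix $Y$ of Lemma 1 satisfies $\Pi_sY=mB$. An orthogonal projection does not increase singular values. Hence

$$W_{\rm mnp}(p)\ge\|Y\Sigma^{1/2}\|_*\ge\|\Pi_sY\Sigma^{1/2}\|_*=m\,W_{\rm cmm}(x).\qquad ■$$

For $\mu=0$, taking $\tau=\infty$ and applying Lemma 3(a) and (b) already gives $Z_{\rm cmm}\le C_nZ_{\rm mnp}$. The deadline lets us also control how often each alternative is selected, which matters when the means are not zero.

### 3.3 Choosing the Deadline

**Theorem 2.** *Let $\Sigma\succeq0$ and $\nu\ge n$. If $x,p\in\Delta_{n-1}$ satisfy $p_i\ge\kappa_\nu(x_i)$ for all $i$, then*

$$W_{\rm mnp}(p)\ge W_{\rm cmm}(x)/C_\nu.$$

**Proof:** By Lemma 3(a) and (b), there is a deadline $\tau\in(0,\infty]$ with

$$\int_0^\tau G_x(t)\,dt=\int_0^\infty H_\nu(t)\,dt=1/C_\nu.$$

We claim that $P(E_i)\le\kappa_\nu(x_i)$ for all $i\in[n]$. If $\tau=\infty$, then $G_x=H_\nu$ and (6) gives equality.

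If $\tau<\infty$, put $\psi=G_x\mathbf 1_{[0,\tau]}-H_\nu$. This function has integral zero, is nonnegative before $\tau$ and is negative after $\tau$. Since $L'$ is increasing,

$$P(E_i)-\kappa_\nu(x_i)=\int_0^\infty s_i\big(L'(s_it)-L'(s_i\tau)\big)\psi(t)\,dt\le0.$$

This proves the claim.

The numbers $p_i-P(E_i)$ are thus nonnegative, and they sum to $P(E_0)$. If $P(E_0)>0$, take the lottery proportional to them. If $P(E_0)=0$, no lottery is needed. In both cases the selected alternative has distribution $p$, and Lemma 4 applies. ■

## 4 The Largest Gap between the Models

### 4.1 Expected Agent Utility

We can now prove the main result. Two elementary estimates in the proof are deferred to Lemmas 6 and 7 in the Appendix.

**Theorem 3.** *Let $n\ge2$, $\mu\ge0$ and $\Sigma\succeq0$. Then*

$$Z_{\rm mnp}(\mu,\Sigma)\le Z_{\rm cmm}(\mu,\Sigma)\le\frac{n-1}{\sqrt n\,w_n}\,Z_{\rm mnp}(\mu,\Sigma).\tag{7}$$

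*The second inequality is an equality if and only if $\mu=0$ and $\Sigma_{ii}+\Sigma_{jj}-2\Sigma_{ij}$ has the same value for all $i\ne j$.*

**Proof:** The first inequality holds because the normal distribution is feasible in the CMM model.

*Step 1: The second inequality.* Let $x$ be optimal in (2), and let $\beta=\frac12(1+n^{-1/2})$. By Lemma 6, there is a vector $p\in\Delta_{n-1}$ with $p_i\ge\max\{\kappa_n(x_i),\beta x_i\}$ for all $i$. By Lemma 7, $\beta>1/C_n$. Using (3), Theorem 2 and $\mu\ge0$, we get

$$Z_{\rm mnp}\ \ge\ \mu^Tp+W_{\rm mnp}(p)\ \ge\ \beta\,\mu^Tx+\frac{W_{\rm cmm}(x)}{C_n}\ \ge\ \frac{Z_{\rm cmm}}{C_n}.\tag{8}$$

*Step 2: The stated conditions give equality.* Let $\Pi=I-ee^T/n$ and $A=(\Pi\Sigma\Pi)^{1/2}$. We have $S(e/n)=\Pi/n$, and subtracting the average of the $\tilde\epsilon_i$ does not change the expected maximum. Hence

$$W_{\rm cmm}(e/n)=\frac{{\rm trace}\,A}{\sqrt n},\qquad Z_{\rm mnp}(0,\Sigma)=\mathbb E\max_i(A\tilde\xi)_i.\tag{9}$$

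All utility differences have variance $2\sigma^2$, where $\sigma\ge0$, if and only if $A=\sigma\Pi$. In that case $Z_{\rm mnp}(0,\Sigma)=\sigma w_n$ and $Z_{\rm cmm}(0,\Sigma)\ge\sigma(n-1)/\sqrt n$. So equality holds.

*Step 3: Equality forces the stated conditions.* Suppose that $Z_{\rm cmm}=C_nZ_{\rm mnp}$. If this value is zero, evaluating (2) at $e/n$ gives $\mu=0$ and $A=0$. We may therefore assume that it is positive.

Since $\beta>1/C_n$, equality in (8) gives $\mu^Tx=0$. Thus $W_{\rm cmm}(x)=Z_{\rm cmm}>0$. Lemma 4 with $\tau=\infty$, together with (3) and $\mu\ge0$, now gives

$$Z_{\rm mnp}\ge\Big(\int_0^\infty G_x(t)\,dt\Big)Z_{\rm cmm}.$$

By Lemma 3(a) and (b), this forces $x=e/n$. Consequently $\mu=0$.

Let $\tilde\imath={\rm argmax}_i\,\tilde\xi_i$. The matrix $\mathbb E(\tilde\xi e_{\tilde\imath}^T)$ is invariant under simultaneous permutations of rows and columns, has zero row sums and has trace $w_n$. It therefore equals $w_n\Pi/(n-1)$. By (9),

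$$\mathbb E(A\tilde\xi)_{\tilde\imath}=\frac{w_n\,{\rm trace}\,A}{n-1}=\frac{Z_{\rm cmm}}{C_n}=\mathbb E\max_i(A\tilde\xi)_i.$$

So $\tilde\imath$ almost surely indexes a largest coordinate of $A\tilde\xi$. By continuity, for every $y\in\mathbb R^n$, each index of a largest coordinate of $y$ is an index of a largest coordinate of $Ay$.

In particular, $(Ay)_i=(Ay)_j$ whenever $y_i=y_j$ exceeds all other coordinates. Such vectors form a nonempty open subset of the hyperplane $y_i=y_j$. Hence $e_i-e_j$ is an eigenvector of the symmetric matrix $A$. No two of the vectors $e_1-e_j$, $j\ge2$, are orthogonal, so they share an eigenvalue $\sigma$. They span the orthogonal complement of $e$, and $Ae=0$. Thus $A=\sigma\Pi$. ■

**Remark 1.** *In probabilistic terms, let $\tilde u$ be any random vector in $\mathbb R^n$ with nonnegative means and finite variances, and let $\tilde v$ be normal with the same mean and covariance. Then $\mathbb E\max_i\tilde u_i\le C_n\,\mathbb E\max_i\tilde v_i$, and $C_n$ cannot be lowered.*

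### 4.2 The Probit Perturbation Function

Theorem 2 also compares the two perturbation functions at the same point.

**Theorem 4.** *Let $x\in\Delta_{n-1}$ have positive entries, and let $\nu=1/\min_ix_i$. For every $\Sigma\succeq0$,*

$$W_{\rm cmm}(x)/C_\nu\le W_{\rm mnp}(x)\le W_{\rm cmm}(x).$$

*The first inequality is an equality for $x=e/n$ and $\Sigma=I$. For every $x$ as above, some $\Sigma\succeq0$ gives $W_{\rm cmm}(x)/W_{\rm mnp}(x)\ge(1-o(1))C_\nu$, where the error depends only on $\nu$ and vanishes as $\nu\to\infty$.*

**Proof:** We have $\nu\ge n$, and $\kappa_\nu(x_i)\le x_i$ for all $i$ by Lemma 3(c). Theorem 2 with $p=x$ gives the first inequality. The second was noted in Section 2.1.

For $x=e/n$ and $\Sigma=I$, taking $\mu=0$ in (3) gives $W_{\rm mnp}(x)\le w_n=W_{\rm cmm}(x)/C_n$.

For general $x$, choose $i$ with $x_i=1/\nu$ and take $\Sigma=e_ie_i^T$. Then $W_{\rm cmm}(x)=\sqrt{\nu-1}/\nu$. Let $z$ satisfy $1-\Phi(z)=1/\nu$. Taking $\mu=-ze_i$ in (3) gives

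$$W_{\rm mnp}(x)\le\mathbb E\max\{\tilde\xi_1-z,0\}+\frac z\nu=\phi(z)\sim\frac{\sqrt{2\ln\nu}}{\nu}.$$

The ratio is therefore at least $(1-o(1))\sqrt{\nu/(2\ln\nu)}$. ■

**Remark 2.** *Theorem 4 gives a comparison for means of any sign. Let $\Sigma\succ0$, and let $1/\nu$ be the smallest CMM choice probability at $\mu$. Multiplying $\Sigma$ by $c^2$ multiplies $W_{\rm mnp}$ by $c>0$, so $Z_{\rm cmm}(\mu,\Sigma)\le Z_{\rm mnp}(\mu,C_\nu^2\,\Sigma)$.*

### 4.3 Many Alternatives with Few Characteristics

When all randomness comes from tastes for $d$ characteristics, $\Sigma$ has rank at most $d$ while $n$ may be far larger. Let $K_d$ be the supremum of $Z_{\rm cmm}/Z_{\rm mnp}$ over all $n\ge2$, $\mu\ge0$ and $\Sigma\succeq0$ of rank at most $d$ with $Z_{\rm mnp}>0$. The next proof uses the greedy selection of Dvoretzky and Rogers [7].

**Theorem 5.** *We have $K_d\ge C_{d+1}$ for all $d\ge1$, and $K_d=(1+o(1))\sqrt{d/(2\ln d)}$ as $d\to\infty$.*

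**Proof:** For the lower bound, apply Theorem 3 with $n=d+1$, $\mu=0$ and $\Sigma=I-ee^T/n$.

For the upper bound, write $\Sigma=FF^T$ with $F\in\mathbb R^{n\times d}$. Let $x$ maximize $W_{\rm cmm}$, and put $a_i=F^T(e_i-x)$. Then $\sum_ix_ia_i=0$ and $\sum_ix_ia_ia_i^T=F^TS(x)F$. Denote the eigenvalues of the square root of this matrix by $q_1\ge\dots\ge q_d$. With $\tilde\xi$ standard normal in $\mathbb R^d$,

$$Z_{\rm cmm}(0,\Sigma)=\sum_jq_j,\qquad Z_0:=Z_{\rm mnp}(0,\Sigma)=\mathbb E\max_ia_i^T\tilde\xi.$$

The maximum inside this expectation is nonnegative because $\sum_ix_ia_i=0$.

Let $\sigma_k=(\sum_{j\ge k}q_j^2)^{1/2}$. For any subspace of dimension less than $k$, the $x$-weighted mean of the squared distances from the $a_i$ to that subspace is at least $\sigma_k^2$. For $k=1$, this gives an index $i$ with $\|a_i\|\ge\sigma_1$. Hence

$$Z_0\ge\mathbb E\max\{a_i^T\tilde\xi,0\}\ge\sigma_1/\sqrt{2\pi}.$$

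Now fix $k\le d$ with $\sigma_k>0$. Choose $a_{i_1},\dots,a_{i_k}$ successively, each at distance at least $\sigma_k$ from the span of its predecessors. Gram–Schmidt orthogonalization gives orthonormal vectors $f_1,\dots,f_k$ with $a_{i_j}\in{\rm span}(f_1,\dots,f_j)$ and $a_{i_j}^Tf_j\ge\sigma_k$.

For $z>0$, let $B_j$ be the event that $j$ is the last index in $[k]$ with $f_j^T\tilde\xi>z$. This event is independent of $f_l^T\tilde\xi$ for $l<j$. Hence $\mathbb E(a_{i_j}^T\tilde\xi\,\mathbf 1_{B_j})\ge\sigma_kz\,P(B_j)$. Summing over these disjoint events gives

$$Z_0\ge\sigma_kv_k,\qquad\text{where } v_k=\sup_{z>0}z\big(1-\Phi(z)^k\big).$$

This bound is trivial if $\sigma_k=0$. The choice $1-\Phi(z)=(\ln k)/k$ shows that $v_k\ge(1-o(1))\sqrt{2\ln k}$.

By the Cauchy–Schwarz inequality, $\sum_jq_j\le\sqrt k\,\sigma_1+\sqrt d\,\sigma_k$. Also $Z_{\rm cmm}(\mu,\Sigma)\le\max_i\mu_i+\sum_jq_j$, while $Z_{\rm mnp}(\mu,\Sigma)\ge\max\{\max_i\mu_i,Z_0\}$ for $\mu\ge0$. Combining these bounds,

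$$K_d\le1+\sqrt{2\pi k}+\sqrt d/v_k.$$

Taking $k=\lceil d/\ln^2d\rceil$ completes the proof. ■

## 5 The Smallest Gap between the Models

A large common mean drives the ratio to one, so in this section we take $\mu=0$. Define

$$c_n=\inf_{\Sigma\succ0}\frac{Z_{\rm cmm}(0,\Sigma)}{Z_{\rm mnp}(0,\Sigma)}.$$

By continuity, singular matrices with $Z_{\rm mnp}(0,\Sigma)>0$ may be included in the infimum.

### 5.1 The Gap as a Quantization Error

The optimality conditions of the CMM model identify the gap with the error of approximating a normal vector by $n$ points.

**Lemma 5.** *Let $\Sigma\succ0$ be scaled so that $Z_{\rm cmm}(0,\Sigma)=1$. Let $Q=Q(x)$ for the optimal $x$, and let $\tilde y\sim{\rm Normal}(0,Q)$. Then ${\rm trace}\,Q=1$, and there are unit vectors $b_1,\dots,b_n$ such that*

$$1-Z_{\rm mnp}(0,\Sigma)=\tfrac12\,\mathbb E\min_i\|\tilde y-b_i\|^2.$$

**Proof:** The trace equals one by (2). Let $a_i=\Sigma^{1/2}(e_i-x)$. Since $\sum_ix_ia_ia_i^T=Q^2$ and $x>0$, every $a_i$ lies in the range of $Q$.

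By Theorem 1(b), the numbers $a_i^TQ^\dagger a_i$ are all equal. Their $x$-weighted mean is ${\rm trace}(Q^\dagger Q^2)=1$. Thus $a_i=Q^{1/2}b_i$, where $b_i=(Q^\dagger)^{1/2}a_i$ is a unit vector. It follows that

$$Z_{\rm mnp}(0,\Sigma)=\mathbb E\max_ia_i^T\tilde\xi=\mathbb E\max_ib_i^T\tilde y.$$

Now expand $\|\tilde y-b_i\|^2$ and use $\mathbb E\|\tilde y\|^2=1$. ■

**Remark 3.** *The points $a_i$ lie on an ellipsoid whose squared semi-axes sum to $Z_{\rm cmm}(0,\Sigma)^2$. No enclosing ellipsoid $\{c+Mb:\|b\|\le1\}$ has a smaller sum, because $\mathbb E\max_ia_i^T\tilde\zeta\le\mathbb E\|M^T\tilde\zeta\|\le\|M\|_F$ for all $\tilde\zeta\sim(0,I)$. Every simplex with $n$ vertices arises in this way up to congruence: take $\Sigma$ to be the Gram matrix of its vertices plus $ee^T$. Theorem 3 therefore has a geometric form. Among simplices with $n$ vertices for which this minimal sum is prescribed, the regular simplex, and no other, has the least mean width.*

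### 5.2 Asymptotics of the Smallest Ratio

The error in Lemma 5 has two sources. If $Q$ has few significant eigenvalues, then $\|\tilde y\|$ fluctuates around one. If it has many, then $n$ points cannot approximate $\tilde y$ well. Balancing the two effects gives the following result.

**Theorem 6.** *As $n\to\infty$,*

$$c_n=1+(1+o(1))\,\frac{\ln\ln n}{8\ln n}.$$

**Proof:**

*Step 1: Lower bound.* In the setting of Lemma 5, let $D=\mathbb E\min_i\|\tilde y-b_i\|^2>0$. Let $\lambda_k$ denote the nonzero eigenvalues of $Q$, and let $\gamma=\sum_k\lambda_k^2\le1$.

The variable $\tilde u=\|\tilde y\|^2-1$ satisfies $\mathbb E\tilde u^2=2\gamma$ and $\mathbb E\tilde u^3=8\sum_k\lambda_k^3\le8\gamma^{3/2}$. We also have $D\ge\mathbb E(\|\tilde y\|-1)^2$ and $(\|\tilde y\|+1)^2\le4+2\tilde u$. Applying the Cauchy–Schwarz inequality to $\tilde u^2=(\|\tilde y\|-1)\cdot\tilde u(\|\tilde y\|+1)$ gives

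$$4\gamma^2\le D\;\mathbb E\big(\tilde u^2(4+2\tilde u)\big)\le D\,(8\gamma+16\gamma^{3/2}).$$

Thus $\gamma\le2D(1+2\sqrt\gamma)\le6D$, and so

$$\gamma\le2D\big(1+2\sqrt{6D}\big).\tag{10}$$

Next we use a direct form of the Gaussian rate-distortion bound (see Kolmogorov [10]). For every $\theta>0$ and every vector $b$, Gaussian integration gives

$$\mathbb E\exp\Big(-\frac{\|\tilde y-b\|^2}{2\theta}\Big)\le\prod_k(1+\lambda_k/\theta)^{-1/2}.$$

By Jensen's inequality and summation over $b_1,\dots,b_n$, the number $\exp(-D/(2\theta))$ is at most $n$ times this product. Hence

$$\frac D\theta+2\ln n\ \ge\ \sum_k\ln\Big(1+\frac{\lambda_k}\theta\Big)=\sum_k\lambda_k\int_0^1\frac{dt}{\theta+t\lambda_k}\ \ge\ \int_0^1\frac{dt}{\theta+t\gamma}=\frac1\gamma\ln\Big(1+\frac\gamma\theta\Big).$$

The second inequality is Jensen's inequality with the weights $\lambda_k$. Taking $\theta=\gamma D$ and using (10), we obtain

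$$\ln(1/D)\le1+4D\big(1+2\sqrt{6D}\big)\ln n.$$

If $D\le\ln\ln n/\ln n$, the left side is at least $(1-o(1))\ln\ln n$ and $\sqrt D=o(1)$. Therefore $D\ge(1-o(1))\ln\ln n/(4\ln n)$, uniformly in $\Sigma$. For larger $D$ this bound is immediate. The ratio $Z_{\rm cmm}/Z_{\rm mnp}$ equals $1/(1-D/2)\ge1+D/2$, which proves the lower bound.

*Step 2: Upper bound.* For large $n$, let $\delta=(\ln n)^{-1/2}$ and $d=\lfloor\ln n/\ln(3/\delta)\rfloor$. Then $d\sim2\ln n/\ln\ln n$. By the usual volume argument, the unit sphere of $\mathbb R^d$ has a $\delta$-net with at most $(3/\delta)^d\le n$ points. Use these points, with repetitions if necessary, as the rows of $F\in\mathbb R^{n\times d}$, and let $\Sigma=FF^T$.

For every $x\in\Delta_{n-1}$, the $d\times d$ matrix $F^TS(x)F$ has trace at most one. So $Z_{\rm cmm}(0,\Sigma)\le\sqrt d$. With $\tilde\xi$ standard normal in $\mathbb R^d$, the net property gives

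$$Z_{\rm mnp}(0,\Sigma)\ge\Big(1-\frac{\delta^2}2\Big)\mathbb E\|\tilde\xi\|=\Big(1-\frac{\delta^2}2\Big)\sqrt d\,\Big(1-\frac1{4d}+O(d^{-2})\Big).$$

Since $\delta^2=o(1/d)$, we get $c_n\le1+(1+o(1))/(4d)$, as required. ■

## 6 Conclusion

With nonnegative mean utilities, dropping normality can multiply the expected agent utility by $(n-1)/(\sqrt n\,w_n)$ and by no more. The extreme case has zero means and equally variable utility differences, as with uncorrelated utilities of equal variance. One solution of the concave program (2) thus gives a deterministic interval for the probit value, and the factor in this guarantee is the best possible for each $n$. With zero means, the smallest relative gap tends to zero only at the rate $\ln\ln n/\ln n$.

These results concern expected utilities and perturbation functions. They do not show that the choice probabilities of the two models are close. We have also determined $K_d$ only asymptotically. A natural next question is whether $K_d=C_{d+1}$ for every $d$, which would extend the inequality in Remark 3 from simplices to all convex bodies.

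## Appendix

Throughout the Appendix, $n\ge2$ and $\beta=\frac12(1+n^{-1/2})$. Note that $4\beta(1-\beta)=(n-1)/n$.

**Lemma 6.** *For every $x\in\Delta_{n-1}$, we have $\sum_i\max\{\kappa_n(x_i),\beta x_i\}\le1$.*

**Proof:** Let $J=\{i:\beta x_i>\kappa_n(x_i)\}$. If $J$ is empty, concavity bounds the sum by $n\kappa_n(1/n)=1$.

Otherwise, let $X=\sum_{i\in J}x_i$. By Lemma 3(c), every $i\in J$ has $x_i>1/n$. Hence $(1-X)/(n-1)<1/n$. At most $n-1$ indices lie outside $J$, and $\kappa_n(0)=0$. Padding with zeros and using Lemma 3(c), we get

$$\sum_{i\notin J}\kappa_n(x_i)\le(n-1)\,\kappa_n\Big(\frac{1-X}{n-1}\Big)\le\sqrt{\frac{(n-1)(1-X)}n}=2\sqrt{\beta(1-X)(1-\beta)}.$$

By the arithmetic-geometric mean inequality, the right side is at most $\beta(1-X)+(1-\beta)=1-\beta X$. The indices in $J$ contribute exactly $\beta X$. ■

**Lemma 7.** *We have $1/C_n<\beta$.*

**Proof:** With $u=n^{-1/2}$, the claim is equivalent to

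$$w_n<\tfrac12\sqrt n\,(1-u^2)(1+u).$$

For $n=2$ and $n=3$, the right side exceeds $0.60$ and $0.91$ respectively, while $w_2=1/\sqrt\pi<0.57$ and $w_3=3/(2\sqrt\pi)<0.85$.

For $n\ge4$, we have $u\le1/2$. The Cauchy–Schwarz inequality gives

$$w_n\le n\,\mathbb E\big(\max\{\tilde\xi_1,0\}\,\Phi(\tilde\xi_1)^{n-1}\big)\le\frac n{\sqrt{2(2n-1)}}=\tfrac12\sqrt n\,(1-u^2/2)^{-1/2}.$$

Finally,

$$(1-u^2/2)^{-1/2}<1+\frac{u^2}2\le1+\frac u4\le1+u(1-u-u^2)=(1-u^2)(1+u).\qquad ■$$
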